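\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\tk}{\widetilde{\kappa}}
\newcommand{\ov}{\overline}

\begin{document}

\title{Sparse Convex Optimization beyond the Condition Number\\ via Adaptive Subspace Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
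In \emph{Sparse Convex Optimization} one must match, up to an additive $\epsilon$, the value of a convex function $f$ at an unknown $s^*$-sparse point, using as few non-zero entries as possible. Axiotis and Sviridenko showed that $O(s^*\kappa)$ entries suffice, where $\kappa$ is the Restricted Condition Number. This order has not been improved since, and one almost flat sparse direction is enough to make it vacuous.

We show that $\kappa$ can be replaced by a \emph{Bulk Condition Number} $\hk$, which ignores given subspaces of $p$ stiff directions and $q$ flat directions. Our \emph{Adaptive Subspace Covering (ASC)} algorithm runs in randomized polynomial time and achieves sparsity
\[ s^*\left(11\hk+6+\frac{q}{\log n}\right)+p . \]
The choice $p=q=0$ recovers the earlier sparsity bound. For Linear Regression one may discard the $p$ largest and the $q$ smallest eigenvalues of the Gram matrix, however extreme they are. More generally, with $N$ gradient queries we achieve sparsity $O(s^*\hk+s^*q/\log N+p)$. We prove unconditionally that all three terms are necessary, for budgets $N$ ranging from polynomial in $n$ to exponential in $s^*$.
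\end{abstract}

\section{Introduction}

Sparse models are cheaper to store, to evaluate and to interpret than dense ones, which is why minimizing a convex loss over sparse vectors is a basic task in Machine Learning and Statistics. The known guarantees for this task need the loss to be well conditioned in every sparse direction. Data often violates this requirement in a few directions only. A full one-hot encoding together with an intercept creates an exact linear dependency, a feature that is almost the sum of a few others creates an approximate one, and a latent factor shared by all features creates one very large eigenvalue. This paper determines how much sparsity such directions cost.

\paragraph{Sparse Optimization}
The input is a convex function $f:\R^n\to\R$ and an accuracy $\epsilon>0$. We compete with an unknown $s^*$-sparse \emph{target solution} $x^*$, and must return an $s$-sparse $x$ with $f(x)\le f(x^*)+\epsilon$. Without further assumptions this is intractable even for very large ratios $s/s^*$ \cite{Nat95,FKT15}. In terms of the restricted condition number $\kappa$, the classical bounds on $s/s^*$ are $O(\kappa\log\frac1\epsilon)$ and $O(\kappa^2)$ \cite{Nat95,SSZ10,JTK14}. The main theorem of Axiotis and Sviridenko \cite{AS20} states that their ARHT algorithm succeeds whenever
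\begin{equation}\label{eq:as}
s\ge s^*\max\{4\tk+7,\,12\tk+6\},\qquad \tk=\rho_2^+/\rho^-_{s+s^*}\le\kappa ,
\end{equation}
where $\rho_r^+$ and $\rho_r^-$ are the smoothness and strong convexity constants of $f$ along $r$-sparse directions. Thresholding methods also achieve a linear dependence on $\kappa$ \cite{LB20,AS22}.

\paragraph{The Condition Number Barrier}
It was conjectured in \cite{AS20} that sparsity $O(s^*\kappa^{1-\delta})$ is impossible in polynomial time. Lin, Mirrokni and Woodruff \cite{LMW26} proved this under a version of the Small-Set Expansion Hypothesis. A polynomial improvement of (\ref{eq:as}) must therefore come from a parameter smaller than $\kappa$.

\subsection{Our work}

We allow $f$ to be arbitrarily steep along a subspace $U$ of dimension $p$ and arbitrarily flat along a subspace $V$ of dimension $q$. The \emph{bulk condition number} $\hk$ is the ratio $\tk$ with these subspaces left out (Definition~\ref{def:bulk}). Our main result, Theorem~\ref{thm:main}, is that for every $t\ge1$ sparsity
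\begin{equation}\label{eq:ours}
s\ge s^*\left(11\hk+6+\frac qt\right)+p
\end{equation}
suffices, with running time $2^{O(t)}$ times a polynomial. If $U=V=\{\vec 0\}$ then one can take $\hk=\tk$, so (\ref{eq:as}) implies (\ref{eq:ours}). With $t=\log n$ we see that $O(s^*\hk)$ stiff directions and $O(\hk\log n)$ flat directions cost only a constant factor in polynomial time. The bound $O(s^*\hk)$ then holds even when $\tk$ is infinite. Theorem~\ref{thm:constant} lowers the coefficient of $\hk$ to $2+\delta$, and to $1+\delta$ if strong convexity outside $V$ also holds for dense directions.

For Linear Regression the subspaces can be read off the data. If $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of the Gram matrix, we obtain in polynomial time the sparsity
\[ O\left(\min_{p+q<n}\left\{s^*\frac{\lambda_{n-p}}{\lambda_{q+1}}+\frac{s^*q}{\log n}+p\right\}\right). \]

In Section~\ref{sec:lower} we show that (\ref{eq:ours}) is optimal up to constants for general convex functions, including the tradeoff in $t$. The best sparsity achievable with $N$ function and gradient queries is
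\[ \Theta\left(s^*\hk+\frac{s^*q}{\log N}+p\right) \]
for $n^c\le N\le e^{s^*/c}$, where $c$ is an absolute constant (Corollary~\ref{cor:tight}). So the two ends of the spectrum behave differently: a stiff direction costs one coordinate, and a flat direction costs about $s^*/\log N$ coordinates. We also show that for a black-box $f$ the subspace $V$ has to be supplied. Without it, a single flat direction can force sparsity $\Omega((s^*/\log N)^2)$.

\subsection{Comparison to previous work}

\paragraph{Sparse Optimization}
Table~\ref{tab} lists the bounds that are linear in a condition number and independent of $\epsilon$. Each paper restricts the condition number to sparse vectors in a slightly different way, but all the earlier bounds are vacuous once a few features are linearly dependent. Our improvement is in the parameter. For $p=q=0$ we do not improve the order $O(s^*\tk)$, and for small $\kappa$ the constant of Liu and Barber \cite{LB20} is better than ours.

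\begin{table}[t]
\caption{\label{tab}Sufficient sparsity for $f(x)\le f(x^*)+\epsilon$ in polynomial time.}
\begin{center}\begin{small}
\begin{tabular}{lll}
\toprule
Algorithm & Sparsity & Flat or stiff directions\\
\midrule
Optimal thresholding \cite{LB20} & $>s^*(2\kappa-1)$ & none\\
ARHT \cite{AS20} & $s^*(12\tk+6)$ & none\\
Regularized IHT \cite{AS22} & $O(s^*\kappa)$ & none\\
ASC, Theorem~\ref{thm:main} & $s^*(11\hk+6+q/\log n)+p$ & $q$ flat, $p$ stiff\\
ASC, Theorem~\ref{thm:constant} & $s^*((2+\delta)\hk+O(\delta^{-2})+q/\log n)+p$ & $q$ flat, $p$ stiff\\
\bottomrule
\end{tabular}
\end{small}\end{center}
\end{table}

\paragraph{Outlier Eigenvalues}
The closest assumption in the literature is that of Kelner, Koehler, Meka and Rohatgi \cite{KKMR23,KKMR24}, who study regression with Gaussian covariates whose covariance has $d$ outlying eigenvalues at each end. For example, \cite{KKMR24} obtains small prediction error from $O(((s^*)^4\lambda_{n-d}/\lambda_{d+1}+(s^*)^2d)\log n)$ samples. The idea of relieving a few coordinates of the $\ell_1$ penalty in order to neutralize small eigenvalues comes from their work. Their guarantees concern sample complexity, whereas ours concern the sparsity and objective value of the output for an arbitrary convex $f$.

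\paragraph{Low Rank Objectives and Linear Equations}
Two special cases with $\hk=1$ were understood before. For a ridge term plus a loss with a data matrix of rank $p$, Askari, d'Aspremont and El Ghaoui \cite{AdE21} obtain sparsity $s^*+p+2$, and Yi and Li \cite{YL26} obtain $s^*+p-1$ for ridge regression. These bounds are sharper than ours in that case. Berman and Karpinski \cite{BK02} (see also \cite{APY09}) approximate the minimum number of violated equations, among $n$ linear equations in $q$ unknowns, within a factor $O(q/\log n)$. Corollary~\ref{cor:lts} extends this ratio to least squares with outliers.

\paragraph{Techniques}
From \cite{BK02} we take the idea of gambling that a random set of coordinates avoids the target support, and from \cite{CLM15} a bound on leverage scores under uniform sampling. Our rounding step combines the purification used in \cite{AdE21,YL26} with pipage rounding \cite{AgS04}, and its error is that of Maurey's sampling argument (see \cite{SSZ10}). We also use a Gaussian shift, as in the proof of the dual Sudakov inequality \cite{LT91}, and the Frank--Wolfe recurrence \cite{FW56}. The new ingredients are a covering lemma for sparse vectors that are only \emph{close} to a subspace (Lemma~\ref{lem:cover}), and a way to iterate it without multiplying its small success probabilities (Lemma~\ref{lem:progress}).

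\paragraph{Runtime discussion}
ASC solves convex programs in all $n$ variables and is slower than the algorithms of \cite{AS20,AS22}. The constant in the exponent of $2^{O(t)}$ is large and we have not optimized it. We count queries, real arithmetic operations and Gaussian samples, and make no claim about practical performance.

\section{Preliminaries}
\subsection{Definitions}

For $F\subseteq[n]$ we write $\ov F=[n]\setminus F$, and $x_F$ is $x$ with the entries outside $F$ set to zero. Distances are Euclidean and logarithms are natural. We fix a set $S^*\supseteq\mathrm{supp}(x^*)$ of size exactly $s^*\ge1$. Throughout, $f$ is convex and differentiable, and
\[ D_f(x,z)=f(x+z)-f(x)-\langle\nabla f(x),z\rangle . \]

\begin{definition}[Bulk Condition Number]\label{def:bulk}
Let $U,V\subseteq\R^n$ be subspaces of dimensions $p,q$, and let $\rho^+,\rho^->0$. Suppose that for every $x\in\R^n$,
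\begin{align}
D_f(x,z)&\le\frac{\rho^+}{2}\|z\|_2^2 &&\text{for all $(p+2)$-sparse $z\perp U$,}\label{eq:smooth}\\
D_f(x,z)&\ge\frac{\rho^-}{2}\dist(z,V)^2 &&\text{for all $s$-sparse $z$.}\label{eq:convex}
\end{align}
We then say that $f$ has \emph{bulk condition number} $\hk=\rho^+/\rho^-$ outside $(U,V)$ at level $s$.
\end{definition}

\begin{definition}[Leverage scores]
Let $W\subseteq\R^n$ be a subspace and $Z\subseteq[n]$. Let $h_i$ be the shortest vector supported on $Z$ such that $\langle h_i,v\rangle=v_i$ for all $v\in W$. Put $\tau_i(Z)=\|h_i\|_2^2$, or $\tau_i(Z)=\infty$ if there is no such vector. Equivalently, $\tau_i(Z)$ is the least $\tau\ge0$ such that $v_i^2\le\tau\|v_Z\|_2^2$ for all $v\in W$.
\end{definition}

The next lemma is a version of \cite[Theorem 1]{CLM15} for independent sampling. Their argument is repeated in Appendix~\ref{app:lev}.

\begin{lemma}\label{lem:lev}
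If $Z\subseteq F$ contains each element of $F$ independently with probability $\theta$, then
\[ \E\sum_{i\in F}\min\{1,\tau_i(Z)\}\le\frac{2\dim W}{\theta}. \]
\end{lemma}

\begin{remark}
The algorithm is given $s^*$, $U$, $V$, $\rho^+$, $\rho^-$ and a bound $R\ge\|x^*\|_2$. The bound $R$ affects only the running time, and only through its logarithm. If $V=\{\vec0\}$ it need not be supplied: either $f(\vec 0)\le f(x^*)$ and $\vec0$ is a valid answer, or (\ref{eq:convex}) gives $\|x^*\|_2\le2\|\nabla f(\vec0)\|_2/\rho^-$. We abbreviate $L=\log(3+\rho^+s^*R^2/\epsilon)$.
\end{remark}

\subsection{Rounding}

Algorithm~\ref{alg:round} turns a vector with small $\ell_1$ norm outside a set $F$ into a sparse vector. Its guarantee is proved in Appendix~\ref{app:round}.

\begin{algorithm}[h!]
\caption{$\mathrm{Round}(g,y,F,m)$}\label{alg:round}
\begin{algorithmic}[1]
\STATE $x\leftarrow y$, \ $\lambda\leftarrow\|y_{\ov F}\|_1/m$. Call $i$ \emph{fractional} if $i\notin F$ and $0<|x_i|<\lambda$.
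\STATE Define $\Psi(x)=g(x)+\frac{\rho^+}{2}\sum_{i\notin F}|x_i|\max\{0,\lambda-|x_i|\}$.
\WHILE{there is a set $J$ of $p+2$ fractional indices}
\STATE Find $z\ne\vec0$ supported on $J$ with $z\perp U$ and $\sum_{i\in J}\sign(x_i)z_i=0$.
\STATE Move $x$ to the endpoint with smaller $\Psi$ of the segment\\ $\{x+\alpha z:\ 0\le\sign(x_i)(x_i+\alpha z_i)\le\lambda\text{ for all }i\in J\}$.
\ENDWHILE
\STATE {\bf return} $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Rounding]\label{lem:round}
Let $g$ be a differentiable, not necessarily convex, function that satisfies (\ref{eq:smooth}), and let $m\ge1$ be an integer. After at most $n$ iterations Algorithm~\ref{alg:round} returns an $(|F|+m+p)$-sparse $x$ with
\[ g(x)\le g(y)+\frac{\rho^+}{2m}\|y_{\ov F}\|_1^2 . \]
\end{lemma}

\section{Adaptive Subspace Covering (ASC)}
\subsection{Overview and Main Theorem}

The algorithm maintains a subspace $W\supseteq V$ of dimension slightly more than $q$ and a number $\Delta$, with the intended invariant $\dist(x^*,W)\le\Delta$. The position of $x^*$ along $W$ is unknown, and $x^*$ may be much longer than $\Delta$. Nevertheless, we can guess a small set $C$, called a \emph{cover}, outside which $x^*$ has $\ell_1$ norm $O(\sqrt{s^*}\Delta)$. If we minimize $f$ under this $\ell_1$ constraint and round with $m$ further coordinates, we lose $O(\rho^+s^*\Delta^2/m)$ in the objective. If the minimizer is at distance $\Omega(\Delta)$ from $x^*$ modulo $V$, then strong convexity gains $\Omega(\rho^-\Delta^2)$, which pays for the loss once $m$ is of order $s^*\hk$. Otherwise the minimizer and $V$ span a subspace that is closer to $x^*$, and we start a new phase with a smaller $\Delta$. Covers are discarded between phases, so the sparsity does not depend on $\epsilon$.

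The difficulty is that a cover of size about $s^*q/t$ is correct only with probability $2^{-O(t)}$, and we cannot test whether it is. Following every guess through all the phases would take time $2^{O(tL)}$. We instead keep the guess with the best objective value, whether or not it is correct, and try to extend it by another guess. If the point we kept is far from $x^*$ modulo $V$, a correct extension makes the whole segment between the two points feasible, and the objective drops enough to pay for the rounding.

Algorithm~\ref{alg:cover} generates the covers and Algorithm~\ref{alg:asc} is the full method. The parameters are integers $\ell,m\ge1$ and reals $\eta\in(0,1]$, $u>0$, $\nu\in(0,1)$. They determine
\[ d=q+\ell,\qquad r=\left\lfloor s^*\left(1+\frac5{4\eta}+\frac du\right)\right\rfloor,\qquad \pi=\frac14e^{-16000u/\eta}, \]
which will bound the dimension of $W$, the size of a cover, and its success probability.

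\begin{algorithm}[h!]
\caption{$\mathrm{Cover}(W)$}\label{alg:cover}
\begin{algorithmic}[1]
\STATE $\theta\leftarrow\min\{1/2,\,8u/s^*\}$, \ $\sigma\leftarrow1/40$
\STATE Put each $i\in[n]$ in $Z$ independently with probability $\theta$.
\STATE Sample $\xi$ supported on $Z$ with independent $\mathcal N(0,\sigma^2)$ entries.
\STATE $I\leftarrow\{i:\tau_i(Z)\le1\}$
\STATE $C_0\leftarrow\ov I\cup\{i\in I:|\langle h_i,\xi\rangle|>1\}$
\STATE {\bf return} $C_0$ if $|C_0|\le r$, and otherwise a uniformly random $r$-element subset of $C_0$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h!]
\caption{Adaptive Subspace Covering}\label{alg:asc}
\begin{algorithmic}[1]
\STATE $T\leftarrow$ the least positive integer with $\nu^{T-1}R^2\le\epsilon/(2\rho^+s^*)$
\STATE $M\leftarrow\lceil\pi^{-1}\log(n(\ell+1)T)\rceil$, \ $\epsilon'\leftarrow\epsilon/(2\ell+2)$
\STATE $W\leftarrow V$, \ $\Delta\leftarrow R$
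\FOR{each of $T$ phases}
\STATE $\Lambda\leftarrow\sqrt{(1+\eta)s^*}\,\Delta$, \ $B^{-1}\leftarrow\emptyset$
\STATE Define $K(B)=\{y:\|y\|_2\le R,\ \|y_{\ov B}\|_1\le\Lambda\}$ for $B\subseteq[n]$.
\FOR{$j=0\dots\ell$}
\STATE Draw $M$ independent sets $C$ from $\mathrm{Cover}(W)$.
\STATE For each $C$, find $y(C)\in K(B^{j-1}\cup C)$ that minimizes $f$ over this set up to error $\epsilon'$.
\STATE For the $C$ with the smallest $f(y(C))$, set $B^j\leftarrow B^{j-1}\cup C$ and $y^j\leftarrow y(C)$.
\ENDFOR
\STATE Record $x\leftarrow\mathrm{Round}(f,y^\ell,B^\ell,m)$.
\STATE $W\leftarrow V+\mathrm{span}\{y^0,\dots,y^{\ell-1}\}$, \ $\Delta\leftarrow\sqrt\nu\,\Delta$
\ENDFOR
\STATE {\bf return} the recorded $x$ with the smallest $f(x)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ have bulk condition number $\hk$ outside $(U,V)$ at level $s$, where $\dim U=p$ and $\dim V=q$. Let $x^*$ be $s^*$-sparse with $\|x^*\|_2\le R$, let $t\ge1$, and suppose that
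\[ s\ge s^*\left(11\hk+6+\frac qt\right)+p . \]
Then Algorithm~\ref{alg:asc}, with suitable parameters, returns an $s$-sparse $x$ that satisfies $f(x)\le f(x^*)+\epsilon$ with probability at least $1-\frac1n$. It solves $2^{O(t)}L\log(nL)$ convex programs.
\end{theorem}

\begin{corollary}[Theorem~\ref{thm:main} runtime]\label{cor:time}
If $\|\nabla f\|_2\le G$ on the ball of radius $R$, then the number of function and gradient queries and of arithmetic operations is $2^{O(t)}\,\mathrm{poly}\big(n,\log(3+(\rho^+R^2+GR)/\epsilon)\big)$.
\end{corollary}
\begin{proof}
Consider a convex body that has a separation oracle, lies in a ball of radius $R$ and contains a ball of radius $R_0$. After $i\ge2n^2\log(R/R_0)$ iterations, the ellipsoid method minimizes a convex function of absolute value at most $A$ on it up to error $\frac{2AR}{R_0}e^{-i/(2n^2)}$ \cite[Theorem 2.4]{Bub15}. Apply this to $f-f(\vec0)$ on $K(B)$, with $A=GR$ and $R_0=\nu^{T/2}R/\sqrt n$, and note that $\log\nu^{-T}=O(L)$. The remaining steps are linear algebra and $O(n)$ evaluations of $f$ per phase.
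\end{proof}

Using more extension steps reduces the coefficient of $\hk$.

\begin{theorem}[Leading constant]\label{thm:constant}
For every $\delta\in(0,1]$, the conclusion of Theorem~\ref{thm:main} also holds if
\[ s\ge s^*\left((2+\delta)\hk+\frac{408}{\delta^2}+\frac qt\right)+p , \]
with $2^{O(t/\delta^2)}L\log(nL)$ convex programs. If (\ref{eq:convex}) holds for all $z\in\R^n$, then $2+\delta$ can be replaced by $1+\delta$.
\end{theorem}

Both theorems follow from two lemmas, which are proved in Sections~\ref{sec:cover} and~\ref{sec:progress}. The first does not involve $f$.

\begin{lemma}[Covering Lemma]\label{lem:cover}
If $\dim W\le d$ and $x^*$ is $s^*$-sparse, then with probability at least $\pi$ the set $C=\mathrm{Cover}(W)$ satisfies
\[ \|x^*_{\ov C}\|_1\le\sqrt{(1+\eta)s^*}\ \dist(x^*,W). \]
\end{lemma}

For the second, let $a_0=1$, $a_{j+1}=a_j-a_j^2/4$ and $c_\ell=1/(1-a_\ell)$. Then $c_1=4$. Since $1/a_{j+1}\ge1/a_j+1/4$, we also have $a_\ell\le4/(\ell+4)$ and $c_\ell\le1+4/\ell$. We call the parameters \emph{admissible} if
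\begin{equation}\label{eq:adm}
(\ell+1)r+m+p\le s\qquad\text{and}\qquad(1+\eta)(c_\ell+1)\,\hk s^*\le\nu m .
\end{equation}
If (\ref{eq:convex}) holds for all $z$, we replace $c_\ell+1$ by $c_\ell$ in this definition. A cover $C$ is \emph{correct} if $\|x^*_{\ov C}\|_1\le\Lambda$, and a phase is \emph{lucky} if each of its $\ell+1$ steps draws at least one correct cover.

\begin{lemma}[ASC Progress Lemma]\label{lem:progress}
Suppose that the parameters are admissible. Consider a lucky phase that starts with the value $\Delta$, records $x$, and ends with the subspace $W'$. Then
\begin{enumerate}
\item[(i)] $f(x)\le f(x^*)+\epsilon/2+\rho^+s^*\Delta^2$, and
\item[(ii)] $f(x)\le f(x^*)+\epsilon/2$ or $\dist(x^*,W')\le\sqrt\nu\,\Delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Algorithm~\ref{alg:asc} guarantee]\label{lem:full}
With admissible parameters, Algorithm~\ref{alg:asc} returns an $s$-sparse $x$, and $f(x)\le f(x^*)+\epsilon$ with probability at least $1-\frac1n$.
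\end{lemma}
\begin{proof}
We have $|B^\ell|\le(\ell+1)r$, so every recorded vector is $s$-sparse by Lemma~\ref{lem:round} and (\ref{eq:adm}).

Call a phase \emph{valid} if $\dist(x^*,W)\le\Delta$ when it starts. We always have $\dim W\le d$. By Lemma~\ref{lem:cover}, conditioned on the past, a valid phase is unlucky with probability at most $(\ell+1)e^{-\pi M}\le\frac1{nT}$. So with probability at least $1-\frac1n$ all valid phases are lucky, and we assume that this is the case.

The first phase is valid because $\|x^*\|_2\le R$. By part (ii) of Lemma~\ref{lem:progress} and induction, either some phase records a vector of value at most $f(x^*)+\epsilon/2$, or the last phase is valid. In the last phase $\rho^+s^*\Delta^2\le\epsilon/2$, so part (i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\ell=1$, $\eta=1$, $u=4t$, $m=\lceil11\hk s^*\rceil$ and $\nu=10/11$. Then
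\[ 2r\le s^*\left(\frac92+\frac{q+1}{2t}\right)\le s^*\left(5+\frac qt\right),\qquad m\le s^*(11\hk+1),\qquad(1+\eta)(c_1+1)=10 . \]
Hence (\ref{eq:adm}) holds and Lemma~\ref{lem:full} applies. There are $(\ell+1)MT$ programs, where $T=O(L)$ and $M=2^{O(t)}\log(nL)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Let $\gamma=1$ if (\ref{eq:convex}) is assumed for all $z$, and $\gamma=2$ otherwise. Take $\ell=\lceil32/\delta\rceil$, $\eta=\delta/8$, $u=(\ell+1)t$, $m=\lceil(\gamma+\delta)\hk s^*\rceil$ and $\nu=1-\delta/6$. Then $c_\ell\le1+\delta/8$, and the second condition in (\ref{eq:adm}) follows from
\[ (1+\delta/8)(\gamma+\delta/8)\le\gamma+\delta/2\le\nu(\gamma+\delta). \]
The first follows from $\ell+1\le34/\delta$, which gives
\[ (\ell+1)r+1\le s^*\left((\ell+1)\Big(1+\frac{10}\delta\Big)+\frac qt+\ell+1\right)\le s^*\left(\frac{408}{\delta^2}+\frac qt\right). \]
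Finally, $T=O(L/\delta)$ and $1/\pi=2^{O(t/\delta^2)}$.
\end{proof}

\subsection{Covering the Target Solution}\label{sec:cover}

The numbers $\langle h_i,\xi\rangle$ in Algorithm~\ref{alg:cover} are obtained by fitting a vector of $W$ to pure noise on $Z$. If $Z$ avoids $S^*$, then the projection of $x^*$ onto $W$ is small on $Z$, so the noise has a fair chance of imitating a multiple of it. When this happens, the fit reveals the large entries of $x^*$. We make this precise by a change of measure.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Write $F=[n]\setminus S^*$. Let $v$ be the orthogonal projection of $x^*$ onto $W$ and let $\beta=\|v_F\|_2=\|(x^*-v)_F\|_2$. It suffices to show that with probability at least $\pi$,
\begin{equation}\label{eq:goal}
\|v_{S^*\setminus C}\|_1\le\sqrt{\eta s^*}\,\beta .
\end{equation}
Indeed, two applications of Cauchy--Schwarz then give
\[ \|x^*_{\ov C}\|_1\le\|(x^*-v)_{S^*}\|_1+\|v_{S^*\setminus C}\|_1\le\sqrt{s^*}\big(\|(x^*-v)_{S^*}\|_2+\sqrt\eta\,\beta\big)\le\sqrt{(1+\eta)s^*}\,\|x^*-v\|_2 . \]

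\paragraph{Step 1: A planted distribution.}
Let $w=1.1\sqrt{s^*/\eta}\;v/\beta$ if $\beta>0$, and $w=\vec0$ otherwise. Thus $w\in W$ and $\|w_F\|_2^2\le1.21s^*/\eta$. Let $P$ be the distribution of $(Z,\xi)$ in the algorithm. Define a second distribution $Q$, under which $Z\subseteq F$ contains each element of $F$ independently with probability $\theta$, and $\xi=w_Z+\xi'$, where $\xi'$ has independent $\mathcal N(0,\sigma^2)$ entries on $Z$. Under $Q$, for every $i\in I$,
\[ \langle h_i,\xi\rangle=w_i+\zeta_i,\qquad\text{where $\zeta_i=\langle h_i,\xi'\rangle$ has law $\mathcal N(0,\sigma^2\tau_i(Z))$ given $Z$.} \]
Consider the non-negative random variables
\[ X=\sum_{i\in S^*\cap I}|\zeta_i|,\qquad Y=|F\setminus I|+\sigma^{-2}\sum_{i\in F\cap I}\zeta_i^2 . \]
We have $\E_QX\le\sigma s^*$, and $\E_QY=\E_Q\sum_{i\in F}\min\{1,\tau_i(Z)\}\le2d/\theta$ by Lemma~\ref{lem:lev}. By Markov's inequality, with $Q$-probability at least $1/2$ both $X\le0.1s^*$ and $Y\le8d/\theta$. We draw two conclusions from these bounds.

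First, each $i\in S^*\setminus C_0$ lies in $I$ and has $|w_i|\le1+|\zeta_i|$. Hence $\|w_{S^*\setminus C_0}\|_1\le1.1s^*$, which for $\beta>0$ means that
\begin{equation}\label{eq:e1}
\|v_{S^*\setminus C_0}\|_1\le\sqrt{\eta s^*}\,\beta .
\end{equation}
If $\beta=0$ then $v_Z=\vec0$, so $v_i=\langle h_i,v\rangle=0$ for all $i\in I$, and (\ref{eq:e1}) holds as well.

Second, each $i\in F\cap I\cap C_0$ has $1<(w_i+\zeta_i)^2\le\frac{41}{40}w_i^2+41\zeta_i^2$. Since $41\le\sigma^{-2}$ and $\frac{41}{40}\cdot1.21\le\frac54$,
\begin{equation}\label{eq:e2}
|C_0|\le s^*+\frac{5s^*}{4\eta}+\frac{8d}\theta .
\end{equation}
Let $\mathcal A$ be the set of pairs $(Z,\xi)$ for which (\ref{eq:e1}) and (\ref{eq:e2}) hold. We have shown that $Q(\mathcal A)\ge1/2$.

\paragraph{Step 2: Change of measure.}
By the chain rule for relative entropy, and since $\theta\le1/2$ and $\theta s^*\le8u$,
\[ \KL(Q\,\|\,P)=s^*\log\frac1{1-\theta}+\frac{\E_Q\|w_Z\|_2^2}{2\sigma^2}\le2\theta s^*+800\,\theta\,\frac{1.21s^*}{\eta}\le\frac{7760u}\eta . \]
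The data processing inequality, applied to the indicator of $\mathcal A$, gives $\KL(Q\,\|\,P)\ge Q(\mathcal A)\log\frac1{P(\mathcal A)}-\log2$. Therefore
\[ P(\mathcal A)\ge\frac14e^{-15520u/\eta}. \]

\paragraph{Step 3: Subsampling.}
Fix an outcome in $\mathcal A$. By (\ref{eq:e1}), inequality (\ref{eq:goal}) holds whenever $C\supseteq C_0\cap S^*$. This is certain if $|C_0|\le r$, which by (\ref{eq:e2}) is always the case when $\theta=8u/s^*$.

In the remaining case $\theta=1/2$, $s^*<16u$, and $r<|C_0|\le r+16d$. Note that $r\ge s^*$ and $r\ge s^*d/u$. A random $r$-element subset of $C_0$ contains a given subset of size at most $s^*$ with probability at least
\[ \binom r{s^*}\Big/\binom{|C_0|}{s^*}\ge\left(\frac r{e|C_0|}\right)^{s^*}\ge e^{-s^*}\left(1+\frac{16u}{s^*}\right)^{-s^*}\ge e^{-32u}. \]
Altogether, (\ref{eq:goal}) holds with probability at least $P(\mathcal A)e^{-32u}\ge\pi$.
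\end{proof}

\subsection{Progress in One Phase}\label{sec:progress}

The points $y^j$ are dense, while (\ref{eq:convex}) concerns only sparse directions. A second use of the rounding lemma bridges this gap.

\begin{lemma}[Strong convexity along compressible directions]\label{lem:transfer}
Let $|F|+m+p\le s$ and
\[ \Phi(z)=\frac{\rho^-}2\dist(z,V)^2-\frac{\rho^+}{2m}\|z_{\ov F}\|_1^2 . \]
Then for all $y,z\in\R^n$ and $\alpha\in[0,1]$,
\[ f(y+\alpha z)\le(1-\alpha)f(y)+\alpha f(y+z)-\alpha(1-\alpha)\Phi(z). \]
If (\ref{eq:convex}) holds for all $z$, the second term of $\Phi$ can be omitted.
\end{lemma}
\begin{proof}
We first show that $D_f(x,z)\ge\Phi(z)$ for all $x$ and $z$. If (\ref{eq:convex}) holds for all $z$, this is true even without the second term. Otherwise fix $x$ and let $g(z)=D_f(x,z)-\frac{\rho^-}2\dist(z,V)^2$. This is a translate of $f$ minus a differentiable convex function, so it satisfies (\ref{eq:smooth}). Lemma~\ref{lem:round} gives an $s$-sparse $z'$ with $g(z')\le g(z)+\frac{\rho^+}{2m}\|z_{\ov F}\|_1^2$. Since $g(z')\ge0$ by (\ref{eq:convex}), the claim follows.

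Now let $x=y+\alpha z$. As $\Phi(cz)=c^2\Phi(z)$ for every real $c$,
\begin{align*}
(1-\alpha)f(y)+\alpha f(y+z)-f(x)&=(1-\alpha)D_f(x,-\alpha z)+\alpha D_f(x,(1-\alpha)z)\\
&\ge\big((1-\alpha)\alpha^2+\alpha(1-\alpha)^2\big)\Phi(z)=\alpha(1-\alpha)\Phi(z).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
Let $\cE=\frac{\rho^+\Lambda^2}{2m}$, and note that $\cE\le\rho^+s^*\Delta^2$. Since $y^\ell\in K(B^\ell)$, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:loss}
f(x)\le f(y^\ell)+\cE .
\end{equation}
If $C$ is correct then $x^*\in K(B^{j-1}\cup C)$. Every step draws such a cover and keeps its best candidate, so
\begin{equation}\label{eq:base}
f(y^j)\le f(x^*)+\epsilon'\qquad\text{for }j=0,\dots,\ell .
\end{equation}
Together with (\ref{eq:loss}), this proves (i).

For (ii), suppose that $\dist(x^*,W')^2>\nu\Delta^2$. Fix $j<\ell$, and let $z=x^*-y^j$ and $F=B^j\cup S^*$. Then $|F|\le\ell r+s^*\le(\ell+1)r$, so Lemma~\ref{lem:transfer} applies. We have $\|z_{\ov F}\|_1=\|y^j_{\ov F}\|_1\le\Lambda$. Also $\dist(z,V)\ge\dist(x^*,W')$, because $y^j+V\subseteq W'$. Using (\ref{eq:adm}),
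\[ \Phi(z)\ge\frac{\rho^-}2\nu\Delta^2-\cE\ge(c_\ell+1)\frac{\rho^+(1+\eta)s^*\Delta^2}{2m}-\cE=c_\ell\cE . \]
If (\ref{eq:convex}) holds for all $z$, the terms $+1$ and $-\cE$ are both absent and the conclusion is the same.

Let $C$ be a correct cover drawn in step $j+1$. The convex set $K(B^j\cup C)$ contains both $y^j$ and $x^*$. Hence for every $\alpha\in[0,1]$,
\begin{equation}\label{eq:fw}
f(y^{j+1})\le f(y^j+\alpha z)+\epsilon'\le(1-\alpha)f(y^j)+\alpha f(x^*)-\alpha(1-\alpha)c_\ell\cE+\epsilon' .
\end{equation}
We claim that
\[ f(y^j)\le f(x^*)-(1-a_j)c_\ell\cE+(j+1)\epsilon'\qquad\text{for }j=0,\dots,\ell . \]
For $j=0$ this is (\ref{eq:base}). The inductive step is (\ref{eq:fw}) with $\alpha=a_j/2$, because
\[ (1-\alpha)(1-a_j)+\alpha(1-\alpha)=(1-a_j/2)^2=1-a_{j+1}. \]
For $j=\ell$ the claim reads $f(y^\ell)\le f(x^*)-\cE+\epsilon/2$, and (\ref{eq:loss}) gives $f(x)\le f(x^*)+\epsilon/2$.
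\end{proof}

\subsection{Corollaries}

In this section $n\ge3$ and $t=\log n$. The algorithm therefore runs in polynomial time, in the sense of Corollary~\ref{cor:time}, and succeeds with probability at least $1-\frac1n$.

\begin{corollary}[Linear Regression]\label{cor:ls}
Let $f(x)=\frac12\|Ax-b\|_2^2$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A^\top A$. For any $p,q$ with $p+q<n$ and $\lambda_{q+1}>0$, we can find an $s$-sparse $x$ with $f(x)\le f(x^*)+\epsilon$ provided that
\[ s\ge s^*\left(11\frac{\lambda_{n-p}}{\lambda_{q+1}}+6+\frac q{\log n}\right)+p . \]
If $p=0$ and the columns of $A$ have unit norm, then $\lambda_{n-p}$ can be replaced by $2$.
\end{corollary}
\begin{proof}
Here $D_f(x,z)=\frac12\|Az\|_2^2$. Let $U$ be spanned by the top $p$ eigenvectors and $V$ by the bottom $q$. Then (\ref{eq:smooth}) and (\ref{eq:convex}) hold with $\rho^+=\lambda_{n-p}$ and $\rho^-=\lambda_{q+1}$. With unit columns, $\|Az\|_2^2\le\|z\|_1^2\le2\|z\|_2^2$ for every $2$-sparse $z$.
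\end{proof}

For example, if $\lambda_j=\Theta(j/n)$ then $\lambda_n/\lambda_1=\Theta(n)$, while $q\approx\sqrt{n\log n}$ gives $s=O(s^*\sqrt{n/\log n})$. The gain is exponential when it is measured by the determinant.

\begin{corollary}[Determinant bound]
If $A$ has linearly independent unit columns and $\mathcal D=\log(1/\det A^\top A)$, then sparsity $O(s^*(1+\mathcal D/\log n))$ suffices.
\end{corollary}
\begin{proof}
Since $\sum_j\lambda_j=n$, we have $\mathcal D=\sum_j(\lambda_j-1-\log\lambda_j)$. All terms are non-negative, and those with $\lambda_j<1/2$ exceed $1/6$. Apply Corollary~\ref{cor:ls} with $p=0$ and with $q\le6\mathcal D$ equal to the number of these terms.
\end{proof}

By contrast, $\tk$ can be as large as $e^{\mathcal D}$. If two columns have inner product $c\in(0,1)$ and all other pairs are orthogonal, then $\tk=\frac{1+c}{1-c}\ge\frac1{1-c^2}=e^{\mathcal D}$.

\begin{corollary}[Regression with outliers]\label{cor:lts}
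For $A\in\R^{n\times q}$, $b\in\R^n$ and $S\subseteq[n]$, let $\mathrm{cost}(S)=\min_w\|(Aw-b)_{\ov S}\|_2^2$. We can find a set $S$ of at most $\lceil s^*(17+q/\log n)\rceil$ rows with
\[ \mathrm{cost}(S)\le\min_{|S^*|\le s^*}\mathrm{cost}(S^*)+\epsilon . \]
\end{corollary}
\begin{proof}
Let $V$ be the column space of $A$ and $f(x)=\dist(b-x,V)^2$. Then $\hk=1$ outside $(\{\vec0\},V)$, and $\mathrm{cost}(S)$ is the minimum of $f$ over the vectors supported on $S$. Return the support of the vector given by Theorem~\ref{thm:main}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

An \emph{$N$-query algorithm} learns about $f$ only by evaluating $f$ and $\nabla f$ at $N\ge1$ adaptively chosen points. It may be randomized and may use unlimited computation.

\subsection{$\Omega(s^*\hk+s^*q/\log N+p)$ lower bound}

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1/2]$, $\hk\ge1$, $n\ge\max\{s^*\hk,\,s^*q,\,p\}$ and $s^*\ge k_0:=\lceil\frac8\delta\log(4Nn)\rceil$. Consider instances with $\dim U\le p$, $\dim V\le q$, bulk condition number at most $\hk$ at level $n$, $R=\sqrt n$ and $\epsilon=\frac1{4n}$. Suppose that on every such instance an $N$-query algorithm, given $U,V,\rho^+,\rho^-$, returns with probability at least $2/3$ an $s$-sparse $x$ with $f(x)\le f(x^*)+\epsilon$. Then
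\[ s\ge\max\left\{\frac{s^*\hk}{33},\ \ (1-\delta)\,q\left\lfloor\frac{s^*}{k_0}\right\rfloor,\ \ (1-\delta)\,p\right\}. \]
\end{theorem}

All three bounds use one construction. Take integers $k,d$ with $\frac8\delta\log(4Nn)\le k\le d\le n$, let $j=\lceil\delta d\rceil$, and let $H$ be a uniformly random $k$-element subset of $[d]$. A $j$-element set $J\subseteq[d]$ is \emph{hit} if $|J\cap H|\ge\delta k/2$. Define
\[ K_H=\Big\{y\in\R^d:\ \sum_{i\in J}y_i\ge\frac{\delta k}2\ \text{ for every hit }J\Big\},\qquad\phi_H(y)=\frac12\dist(y,K_H)^2 . \]
The function $\phi_H$ is convex and $1$-smooth, and it vanishes at the indicator vector $\vec1_H$. Its value and gradient at $y$ are determined by the projection of $y$ onto $K_H$.

\begin{lemma}\label{lem:hidden}
If an algorithm makes $N$ queries to $\phi_H$ and then names a $j$-element set $J$, then $J$ is hit with probability at least $1/2$.
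\end{lemma}
\begin{proof}
For a fixed $J$ we have $\E|J\cap H|\ge\delta k$. The Chernoff bound remains valid for sampling without replacement \cite{Hoe63}, so $J$ fails to be hit with probability at most $e^{-\delta k/8}\le\frac1{4Nn}$.

Let $K_0\subseteq K_H$ be the non-empty polyhedron given by the constraints for \emph{all} $j$-element sets. Fix the randomness of the algorithm and run it on $\frac12\dist(\cdot,K_0)^2$. This run does not depend on $H$. Let $y$ be a query and $y'$ its projection onto $K_0$. By Carath\'eodory's theorem, $y-y'$ is a non-negative combination of the outer normals of at most $d$ constraints that are tight at $y'$. If the corresponding sets are hit, then $y'$ is also the projection of $y$ onto $K_H$.

Including the output, we have listed at most $Nd+1\le2Nn$ sets. With probability at least $1/2$ all of them are hit. In that case the run on $\phi_H$ is identical to the simulated run, and its output is hit.
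\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The instance $f(x)=\frac12\|x-\vec1_{[s^*]}\|_2^2$ shows that $s\ge s^*$. This proves the first bound if $\hk<33$, the second if $q<k_0$, and the third if $p<k_0$. In each remaining case we suppose that the bound fails. We then give a function $f$ whose queries can be answered by one query to $\phi_H$, and such that any successful output yields a set $J$ that is not hit. This contradicts Lemma~\ref{lem:hidden}.

\paragraph{Case 1: Flat directions.}
Take $d=q$, $k=k_0$ and $w=\lfloor s^*/k_0\rfloor$. Split the first $qw$ coordinates into $q$ blocks of size $w$. Let $\iota:\R^q\to\R^n$ copy $y_i$ to all entries of block $i$, with zeros outside the blocks. Let $V$ be the image of $\iota$ and $U=\{\vec0\}$. Writing $\bar x\in\R^q$ for the vector of block averages of $x$, define
\[ f(x)=\frac12\dist(x,\iota(K_H))^2=\frac12\dist(x,V)^2+w\,\phi_H(\bar x). \]
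The first expression gives $\rho^+=1$ and the second gives $\rho^-=1$. The target $x^*=\iota(\vec1_H)$ is $s^*$-sparse and has value $0$.

If $x$ has at most $(1-\delta)qw$ non-zero entries, then there is a set $J$ of $j$ blocks that each contain a zero of $x$. If $J$ is hit, every $y\in K_H$ satisfies
\[ \|x-\iota(y)\|_2^2\ge\sum_{i\in J}y_i^2\ge\frac{(\delta k/2)^2}j\ge\frac{16}n , \]
and so $f(x)>f(x^*)+\epsilon$.

\paragraph{Case 2: Stiff directions.}
Take $d=p$, $k=k_0$, and
\begin{equation}\label{eq:hard}
f(x)=\frac12\|x\|_2^2+\mu\,\phi_H(x_1,\dots,x_d),\qquad\mu=\frac{8j}{\delta^2k}.
\end{equation}
Let $U$ be the span of the first $p$ coordinates and $V=\{\vec0\}$, so that $\rho^+=\rho^-=1$. The target $x^*=\vec1_H$ has value $k/2$. If $x$ has at most $(1-\delta)d$ non-zero entries, it vanishes on a $j$-element set $J\subseteq[d]$. If $J$ is hit, then $f(x)\ge\mu(\delta k/2)^2/(2j)=k>f(x^*)+\epsilon$.

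\paragraph{Case 3: The bulk.}
Use (\ref{eq:hard}) with $1/2$ in place of $\delta$, $k=s^*$, $j=\lfloor(\hk-1)s^*/32\rfloor\ge s^*$ and $d=2j$. With $U=V=\{\vec0\}$ we have $\rho^-=1$ and $\rho^+=1+32j/s^*\le\hk$. The argument of Case 2 shows that $s\ge j+1>(\hk-1)s^*/32\ge s^*\hk/33$.
\end{proof}

For $\delta=1/2$, the quantities $\rho^+$, $R$, $G$ and $1/\epsilon$ are polynomial in $n$ on these instances. Combining Theorem~\ref{thm:lower} with Corollary~\ref{cor:time} for $t=\Theta(\log N)$ gives the following.

\begin{corollary}[Optimal tradeoff]\label{cor:tight}
There is an absolute constant $c$ with the following property. Let $\hk\ge1$, $n\ge\max\{c,\,s^*\hk,\,s^*q,\,p\}$ and $n^c\le N\le e^{s^*/c}$. Consider the instances with $\dim U\le p$, $\dim V\le q$, bulk condition number at most $\hk$ at level $n$, and $(\rho^+R^2+GR)/\epsilon\le2^n$. The least sparsity that an $N$-query algorithm can guarantee on them with probability $2/3$ is $\Theta(s^*\hk+s^*q/\log N+p)$.
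\end{corollary}

\subsection{$\Omega((s^*/\log N)^2)$ lower bound when $V$ is not given}

When $p=0$, $q\le1$ and $\hk\le2$, Theorem~\ref{thm:main} gives sparsity $O(s^*)$. The next lemma, with $n=\Theta((s^*/\log N)^2)$, shows that this cannot be achieved for black-box functions if $V$ is hidden.

\begin{lemma}
Let $s^*\ge5100\sqrt n\log(2N+2)$, and consider an $N$-query algorithm that is not given $V$. There is an instance with $p=0$, $q\le1$, $\hk\le2$ at level $n$ and $R=n$, on which it finds an $(n/2)$-sparse $x$ with $f(x)\le f(x^*)+n/5$ with probability at most $1/2$.
\end{lemma}
\begin{proof}
Draw $i_1,\dots,i_{s^*}\in[n]$ independently and uniformly. Let $x^*=\frac n{s^*}\sum_l\vec1_{\{i_l\}}$, $v=x^*-\vec1$ and $V=\mathrm{span}\{v\}$. Let $\chi$ be the $C^2$ function that vanishes on $(-\infty,1]$ and has $\chi''(a)=\max\{0,1-|a-2|\}$. It is convex and equals $a-2$ for $a\ge3$. Consequently $\chi(a)\ge a-2$ and $-2\le\chi(a)-a\chi'(a)\le0$ for all $a$. Define
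\[ \omega(y)=\frac{n+\|y\|_2^2}{100},\qquad\psi(y)=\langle\vec1,y\rangle+\frac12\|y\|_2^2+\omega(y)\,\chi\!\left(\frac{\langle v,y\rangle}{\omega(y)}\right), \]
and let $f(x)=\sup_y\{\langle x,y\rangle-\psi(y)\}$. With $a=\langle v,y\rangle/\omega(y)$,
\[ \nabla^2\psi(y)=\left(1+\frac{\chi(a)-a\chi'(a)}{50}\right)I+\frac{\chi''(a)}{\omega(y)}\left(v-\frac{ay}{50}\right)\left(v-\frac{ay}{50}\right)^\top . \]
Since $0\le\chi''\le1$ and $\chi''$ vanishes outside $[1,3]$, we get $0.96I\preceq\nabla^2\psi\preceq1.72I+\frac{200}nvv^\top$. The Hessians of $f$ are the inverses of those of $\psi$. Hence (\ref{eq:smooth}) and (\ref{eq:convex}) hold with $\rho^+=1/0.96$ and $\rho^-=1/1.72$, and $\hk<2$. Moreover, $\chi(a)\ge a-2$ gives
\[ f(x^*)\le\sup_y\Big\{2\omega(y)-\frac12\|y\|_2^2\Big\}=\frac n{50}. \]

Fix a point $x$ and let $y=x-\vec1$. If $\langle v,y\rangle\le\omega(y)$ then $\nabla\psi(y)=x$, so $f$ has the same value and gradient at $x$ as $f_0(x)=\frac12\|x-\vec1\|_2^2$. Otherwise $\langle v,y\rangle>\sqrt n\,\|y\|_2/50$. Writing $y'=y/\|y\|_2$, this means that
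\[ \sum_{l=1}^{s^*}\left(y'_{i_l}-\E y'_{i_l}\right)>\lambda:=\frac{s^*}{50\sqrt n}. \]
The summands are independent and at most $2$ in absolute value, and their total variance is at most $s^*/n\le50\lambda$. By Bernstein's inequality this event has probability at most $\exp\big(-\frac{\lambda^2}{2(50\lambda+2\lambda/3)}\big)\le e^{-\lambda/102}\le\frac1{2N+2}$.

Now fix the randomness of the algorithm and run it on $f_0$. With probability at least $1/2$, the functions $f$ and $f_0$ agree to first order at all $N$ queries and at the output $x$, so the run on $f$ is the same. If $x$ is $(n/2)$-sparse, then $f(x)=f_0(x)\ge n/4>f(x^*)+n/5$. The lemma follows by averaging over $x^*$.
\end{proof}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:lev}}\label{app:lev}
\begin{proof}
Let $\tau_i'=\tau_i(Z\cup\{i\})$. For $i\in Z$, the numbers $\tau_i'=\tau_i(Z)$ are diagonal entries of the orthogonal projection onto $\{v_Z:v\in W\}$, so their sum is at most $\dim W$. Since $\tau_i'$ is independent of the event $i\in Z$,
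\[ \theta\sum_{i\in F}\E\tau_i'=\E\sum_{i\in Z}\tau_i'\le\dim W . \]
It remains to show that $\min\{1,\tau_i(Z)\}\le2\tau_i'$. This is clear if $i\in Z$ or $\tau_i'\ge1/2$. Otherwise every $v\in W$ satisfies $v_i^2\le\tau_i'(\|v_Z\|_2^2+v_i^2)$, and therefore $v_i^2\le2\tau_i'\|v_Z\|_2^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
\begin{proof}
If $\lambda=0$ then $y$ is supported on $F$ and is returned unchanged, so assume that $\lambda>0$. The direction $z$ exists because it has $p+2$ free entries and must satisfy $p+1$ homogeneous linear equations.

The segment in Line 5 is bounded and contains the current point $x$. On this segment, the second term of $\Psi(x+\alpha z)$ is a quadratic polynomial in $\alpha$ with leading coefficient $-\frac{\rho^+}2\|z\|_2^2$. Together with (\ref{eq:smooth}), this gives $\Psi(x+\alpha z)\le\Psi(x)+c\alpha$ for some $c$ that does not depend on $\alpha$. So $\Psi$ does not increase at one of the two endpoints. At either endpoint some index of $J$ stops being fractional, and it is never changed again. Hence there are at most $n$ iterations, and at the end
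\[ g(x)\le\Psi(x)\le\Psi(y)\le g(y)+\frac{\rho^+}2\lambda\|y_{\ov F}\|_1=g(y)+\frac{\rho^+}{2m}\|y_{\ov F}\|_1^2 . \]

Every iteration preserves $\|x_{\ov F}\|_1=m\lambda$. If no fractional index remains, then $x_{\ov F}$ has at most $m$ non-zero entries. Otherwise it has at most $m-1$ entries of magnitude at least $\lambda$ and at most $p+1$ fractional ones. In both cases $x$ is $(|F|+m+p)$-sparse.
\end{proof}

\end{document}
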